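\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\allowdisplaybreaks

\begin{document}

\title{Memory-Aware Social Learning over\\ Arbitrary Agendas of Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In memory-aware social learning, agents tell their neighbors how strongly they believe one hypothesis, and each listener fills in the rest from its own belief. This work lets the agents discuss an arbitrary \emph{agenda} of questions, one per round, and determines what the discussion achieves. For every order in which all questions recur, even an adversarial one, the beliefs converge almost surely to the information projection of the priors onto an explicit polytope. The truth is learned if, and only if, this polytope is a single point. Under a random order, learning is then exponentially fast. Its exponent equals the value of a linear program whenever that value is below a threshold that does not depend on the likelihoods. The threshold cannot be removed: some agendas impose a speed limit that no amount of evidence overcomes. We then show that well-chosen questions give an exponential saving. If each agent confuses the truth with at most $J$ out of $H$ hypotheses, then on the order of $J\log H/\log(J+1)$ fixed yes/no questions are necessary and sufficient. For independent agents with a fixed separation margin, random yes/no questions keep all agents within $\varepsilon$ of the truth in all but $O(J\log(H/\varepsilon))$ rounds on average. Any preassigned schedule of single hypotheses has the same cost of one number per round, and needs on the order of $H$ rounds.
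\end{abstract}

\section{Introduction}
A social learning network tries to identify which of $H$ hypotheses explains the data observed by its agents. Each agent alternates between a Bayesian update on private data and an averaging of the beliefs of its neighbors~\cite{jadbabaie,nedic,lalitha}. When complete beliefs are exchanged, the outcome is well understood. The truth is learned exactly when every false hypothesis can be rejected by some agent, and the speed is governed by a network average of Kullback-Leibler (KL) divergences.

Complete beliefs are expensive to transmit, and people rarely disclose them. This motivated the model of \emph{partial information sharing}~\cite{bordignon}, in which only the belief in one hypothesis is sent. Cirillo, Bordignon, Matta, and Sayed~\cite{cirillo} proposed that the listener complete such a message using its own conditional belief. They proved that this \emph{memory-aware} strategy rejects a false transmitted hypothesis. When the transmitted hypothesis is true, its belief tends to $1/(1+\rho)$, where $\rho$ is a geometric mean of prior odds. Strategies in which the transmitted hypothesis changes at random, and which identify the true state, are given in~\cite{kayaalp,rao}.

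In all these works a message concerns a single hypothesis. Most conversations are coarser. Physicians discuss whether a disease is viral before naming it, and sensors may report whether a target is in the northern half of a region. Such questions overlap, so that an opinion on one of them changes the opinions on the others. The log-belief ratios then no longer follow the linear recursions on which the usual analysis relies. Which families of questions lead a network to the truth, how fast, and how many questions are needed?

This work answers these questions for the memory-aware strategy. Theorem~\ref{th:limit} gives the limiting beliefs for every agenda, and with them a necessary and sufficient condition for learning. The value $1/(1+\rho)$ turns out to be the one-question case of a minimum-divergence principle. Theorem~\ref{th:rate} relates the learning exponent to a linear program. Theorems~\ref{th:size} and~\ref{th:time} show that the number of questions and the learning time are governed by how confused the individual agents are, and depend only logarithmically on $H$. The linear recursions are replaced by a conservation law: a discussion reduces by the \emph{same} amount the divergence from every belief profile that agrees on the question discussed. Related results and the origins of the techniques are described in Sec.~\ref{sec:comparison}.

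\textbf{Notation.} For a vector $p$ indexed by hypotheses, $p(S)=\sum_{\theta\in S}p(\theta)$. The total variation distance, with values in $[0,1]$, is denoted by ${\rm TV}$. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. Logarithms are natural.

\section{Partial Information Sharing over an Agenda}
There are $K\ge2$ agents and a set $\Theta$ of $H\geq 2$ hypotheses, of which $\theta_0$ is true. At time $i\geq1$, agent $k$ observes $\xi_{k,i}$, whose law under $\theta$ is $L_{k,\theta}$, with density $L_k(\xi|\theta)$. The vectors $\xi_i=(\xi_{k,i})_{k=1}^K$ are independent and identically distributed over time. Their entries may be dependent. Agent $k$ gives weight $a_{\ell k}\geq0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$, and $A=[a_{\ell k}]$.

A \emph{question} is a partition $\cP$ of $\Theta$. Its cells are the \emph{answers}, and an answer is \emph{false} if it does not contain $\theta_0$. The \emph{yes/no question} $C\subseteq\Theta$ has answers $C$ and $\Theta\setminus C$, an empty cell being dropped. It is a \emph{single-hypothesis question} if $|C|=1$. An \emph{agenda} $\cA$ is a nonempty set of questions. At time $i$ the network discusses one question $\cP_i\in\cA$, and the sequence $(\cP_i)$ is the \emph{schedule}.

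\subsection{Filling Strategy}
Agents transmit only the probabilities of the answers to $\cP_i$. For a yes/no question this is one number. For $\theta\in C\in\cP_i$, the beliefs evolve as follows:
\begin{subequations}\label{eq:alg}
\begin{align}
\psi_{k,i}(\theta)&\propto L_k(\xi_{k,i}|\theta)\,\mu_{k,i-1}(\theta),\label{eq:bayes}\\
\widehat\psi_{\ell k,i}(\theta)&=\psi_{\ell,i}(C)\,\frac{\psi_{k,i}(\theta)}{\psi_{k,i}(C)},\label{eq:fill}\\
\mu_{k,i}(\theta)&\propto\prod_{\ell=1}^K\big[\widehat\psi_{\ell k,i}(\theta)\big]^{a_{\ell k}}.\label{eq:pool}
\end{align}
\end{subequations}
In~\eqref{eq:fill}, agent $k$ accepts the probability that its neighbor gives to an answer, and divides it within the answer according to its own belief. This is Jeffrey's conditioning rule~\cite{diaconis}. The agenda with the one question $\{\theta_{\rm TX}\}$ gives the algorithm of~\cite{cirillo}, and the partition into singletons gives full sharing. We refer to \eqref{eq:fill}--\eqref{eq:pool} together as the \emph{combination step}.

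\section{Assumptions}
The following four conditions are in force throughout.

\begin{assumption}[Network]\label{as:net}
The network is strongly connected, and $a_{kk}>0$ for all $k$.
\end{assumption}
Let $v$ be the Perron vector, so that $Av=v$, $\sum_kv_k=1$, and $v_{\min}\triangleq\min_kv_k>0$.

\begin{assumption}[Finite Divergences]\label{as:kl}
$\KL(L_{k,\theta}\|L_{k,\theta'})<\infty$ for all $k,\theta,\theta'$.
\end{assumption}

\begin{assumption}[Positive Priors]\label{as:prior}
The initial beliefs are deterministic, and $\mu_{k,0}(\theta)>0$ for all $k,\theta$.
\end{assumption}
Consequently, all beliefs stay positive almost surely.

\begin{assumption}[Non-Anticipating Schedule]\label{as:sched}
There is a filtration $(\cF_i)$ such that $\xi_i$ and $\cP_i$ are $\cF_i$-measurable and $\xi_i$ is independent of $\cF_{i-1}$.
\end{assumption}
Thus the question may be picked by an adversary who knows $\theta_0$ and has seen all data up to and including time $i$. We denote by $\cG_i$ the $\sigma$-field generated by $\cF_{i-1}$ and $\xi_i$.

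Let $D_k(\theta)\triangleq\KL(L_{k,\theta_0}\|L_{k,\theta})$. As in~\cite{cirillo}, the distinguishable and indistinguishable sets of agent $k$ are
\begin{equation}
\cD_k\triangleq\{\theta:D_k(\theta)>0\},\qquad
\cI_k\triangleq\{\theta\ne\theta_0:D_k(\theta)=0\}.
\end{equation}
A model is \emph{globally identifiable} if $\bigcap_k\cI_k=\emptyset$. We assume this only where stated.

\section{Main Theorems}
A \emph{profile} $p=(p_1,\dots,p_K)$ consists of one probability vector on $\Theta$ per agent. The algorithm produces profiles $\psi_i$ and $\mu_i$. Let $\delta$ be the profile in which every agent is certain of $\theta_0$, and set
\begin{equation}
\DD(p\|q)\triangleq\sum_{k=1}^Kv_k\KL(p_k\|q_k),\qquad
\err(q)\triangleq\max_k\big(1-q_k(\theta_0)\big).
\end{equation}
A profile $p$ is \emph{compatible} if $p_k(\cD_k)=0$ for all $k$. It \emph{agrees} on $\cP$ if $p_1(C)=\dots=p_K(C)$ for all $C\in\cP$. The \emph{agreement polytope} is
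\begin{equation}
\cQ\triangleq\{p:\ p\text{ is compatible and agrees on every }\cP\in\cA\}.
\end{equation}
It always contains $\delta$. By strict convexity, there is a unique profile
\begin{equation}\label{eq:star}
\mu^\star\triangleq\arg\min_{p\in\cQ}\DD(p\|\mu_0).
\end{equation}

\begin{theorem}[Belief Convergence for Any Agenda]\label{th:limit}
The following properties hold.
\begin{itemize}
\item {\bf Limit.} On the event that every question of $\cA$ is asked infinitely often, $\mu_i\to\mu^\star$ almost surely. Moreover, $\mu_k^\star(\theta)>0$ if, and only if, $p_k(\theta)>0$ for some $p\in\cQ$.
\item {\bf Truth learning.} If $\cQ=\{\delta\}$, then $\err(\mu_i)\to0$ almost surely on that event. If $\cQ\ne\{\delta\}$, then $\PP[\err(\mu_i)\to0]=0$ under every schedule.
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:limit}.\end{IEEEproof}

The limit is deterministic. It depends neither on the order of the questions nor on their frequencies, and it involves the likelihoods only through the sets $\cI_k$. A moderator who must keep returning to every question therefore has no influence on the final opinions. The only obstacle to learning is a profile in which the agents give the same answers while holding different explanations, each consistent with the data of the agent who holds it. If such a profile exists, the network retains it in part, from every positive prior.

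\subsection{Learning Exponent}
With full sharing, $\err(\mu_i)$ decays with exponent~\cite{nedic,lalitha}
\begin{equation}
R_{\rm full}\triangleq\min_{\theta\ne\theta_0}\sum_kv_kD_k(\theta).
\end{equation}
For arrays indexed by $k$ and $\theta\ne\theta_0$, put $\langle u,w\rangle\triangleq\sum_kv_k\sum_{\theta\ne\theta_0}u_k(\theta)w_k(\theta)$, and define
\begin{align}
\cU&\triangleq\big\{u\ge0:\ \langle u,1\rangle=1,\ \ u_1(C)=\dots=u_K(C)\text{ for all false answers }C\in\cP\in\cA\big\},\\
R&\triangleq\min_{u\in\cU}\langle u,D\rangle.\label{eq:R}
\end{align}
An element of $\cU$ is a \emph{fractional} false hypothesis, which may differ across agents in ways that the agenda does not expose. Concentrating all $u_k$ on one common $\theta$ shows that $R\le R_{\rm full}$. Equality holds if the indicators of the answers span $\mathbb R^\Theta$, since then $u_1=\dots=u_K$ on $\cU$. Furthermore,
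\begin{equation}\label{eq:RQ}
R>0\iff\cQ=\{\delta\}.
\end{equation}
Indeed, restricting $p\in\cQ\setminus\{\delta\}$ to $\theta\neq\theta_0$ and rescaling gives $u\in\cU$ with $\langle u,D\rangle=0$. Conversely, a small multiple of such a $u$, completed by mass at $\theta_0$, belongs to $\cQ\setminus\{\delta\}$.

For $\pi>0$, call the schedule \emph{$\pi$-random} if $\PP[\cP_i=\cP\,|\,\cG_i]\ge\pi$ for all $i$ and all $\cP\in\cA$.

\begin{theorem}[Learning Exponent]\label{th:rate}
There is a constant $\gamma>0$, depending only on $A$ and $\cA$, such that the following properties hold almost surely.
\begin{itemize}
\item {\bf Any schedule.}
\begin{equation}\label{eq:conv}
\liminf_{i\to\infty}\frac1i\log\err(\mu_i)\ge-R.
\end{equation}
\item {\bf Random schedules.} If the schedule is $\pi$-random, then
\begin{equation}\label{eq:ach}
\limsup_{i\to\infty}\frac1i\log\err(\mu_i)\le-\min\{R,\pi\gamma\}.
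\end{equation}
In particular, the exponent is exactly $R$ whenever $R\le\pi\gamma$.
\item {\bf Rich agendas.} If the schedule is $\pi$-random and $\cA$ contains all single-hypothesis questions, possibly among others, then $\frac1i\log\err(\mu_i)\to-R_{\rm full}$ for all likelihoods.
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:rate}.\end{IEEEproof}

By~\eqref{eq:RQ}, a random schedule either learns exponentially fast or does not learn. The condition $R\le\pi\gamma$ restricts only the hardest fractional hypothesis, and all other evidence can be arbitrarily strong. Proposition~\ref{pr:speed} below shows that a cap such as $\pi\gamma$ is unavoidable.

\section{Learning with Few Questions}
We now ask how to choose the agenda when $H$ is large and each agent confuses the truth with at most $J$ hypotheses, where $1\le J\le H-1$. The designer knows neither $\theta_0$ nor the sets $\cI_k$.

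\subsection{Size of the Agenda}
Call $\cA$ \emph{$J$-sufficient} if $\cQ=\{\delta\}$ for every $\theta_0$ and every globally identifiable model with $\max_k|\cI_k|\le J$. Call $z\in\mathbb R^\Theta$ \emph{invisible} if $z(C)=0$ for all $C\in\cP\in\cA$.

\begin{theorem}[Smallest Sufficient Agenda]\label{th:size}
An agenda is $J$-sufficient if, and only if, no nonzero invisible vector has at most $J+1$ positive entries and at most $J$ negative entries. The least size $m^\star$ of a $J$-sufficient agenda of yes/no questions satisfies, for an absolute constant $c$,
\begin{equation}
\frac12\,\frac{J\log H}{\log(J+1)}\ \le\ m^\star\ \le\ c\,\frac{J\log H}{\log(J+1)}.
\end{equation}
An agenda of single-hypothesis questions needs at least $H-1$ questions, even for $J=1$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:size}.\end{IEEEproof}

\subsection{Learning Time}
A small agenda does not by itself guarantee a short discussion. The next result is nonasymptotic. It bounds
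\begin{equation}
N_\varepsilon\triangleq\big|\{i\ge1:\ \err(\mu_i)\ge\varepsilon\}\big|.
\end{equation}
In particular, $N_{1/2}$ bounds the number of rounds in which the maximum-belief decision of some agent is wrong. For $0<b\le1$, let $\mathcal M(J,b)$ be the class of globally identifiable models in which the observations are independent across agents, $\max_k|\cI_k|\le J$, and
\begin{equation}\label{eq:margin}
{\rm TV}\Big(L_{k,\theta_0},\sum_{\theta\in\cD_k}\alpha(\theta)L_{k,\theta}\Big)\ge b
\end{equation}
for every $k$ and every probability vector $\alpha$ on $\cD_k$. Condition~\eqref{eq:margin} is the quantitative form of~\cite[Assumption~5]{cirillo}. A schedule is \emph{oblivious} if it is drawn independently of the data, from a law that does not depend on the model.

\begin{theorem}[Learning Time]\label{th:time}
Let the initial beliefs be uniform and let $0<\varepsilon<1$.
\begin{itemize}
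\item {\bf Random yes/no questions.} Let the question at time $i$ be a set $C_i$, independent of $\cG_i$, such that the events $\{\theta\in C_i\}$ are pairwise independent with probability $1/2$. There is a constant $c_A$, depending only on $A$, such that every model in $\mathcal M(J,b)$ satisfies
\begin{equation}\label{eq:time}
\E N_\varepsilon\le c_A\big(J+b^{-2}\big)\log\frac H\varepsilon.
\end{equation}
\item {\bf Any yes/no questions.} For $\varepsilon\le v_{\min}/2$ and any oblivious schedule of yes/no questions, some model in $\mathcal M(J,1/2)$ has $\E N_\varepsilon\ge\frac12\lfloor J/2\rfloor$.
\item {\bf Single hypotheses.} For $\varepsilon\le1/2$ and any oblivious schedule of single-hypothesis questions, some model in $\mathcal M(1,1/2)$ has $\E N_\varepsilon\ge\frac12\lfloor H/4\rfloor$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:time}.\end{IEEEproof}

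The random schedule requires no knowledge of $J$ or $b$. For fixed $A$, $b$, and $\varepsilon\le v_{\min}/2$, it is optimal among oblivious yes/no schedules up to a factor of order $\log H$. If hypotheses are labeled by bit strings, random affine parity checks meet the condition of the theorem, so that $O(\log H)$ common random bits per round suffice. If $C_i$ is uniform over all subsets, then the last part of Theorem~\ref{th:rate} applies as well. One number per round then gives both the bound~\eqref{eq:time} and the exponent of full sharing.

\section{Comparison Against Other Schemes}\label{sec:comparison}
\subsection{Comparison Against a Fixed Transmitted Hypothesis}
Let the agenda consist of the question $\{\theta_{\rm TX}\}$, and let the model be globally identifiable. If $\theta_{\rm TX}\ne\theta_0$, every $p\in\cQ$ vanishes at $\theta_{\rm TX}$. Hence $\mu_k^\star$ is the prior conditioned on $(\{\theta_0\}\cup\cI_k)\setminus\{\theta_{\rm TX}\}$. If $\theta_{\rm TX}=\theta_0$ and some $\cI_k$ is empty, then $\cQ=\{\delta\}$. Otherwise, \eqref{eq:star} reduces to choosing the common value $t=p_k(\theta_0)$ that minimizes
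\begin{equation}
\sum_kv_k\Big[t\log\frac{t}{\mu_{k,0}(\theta_0)}+(1-t)\log\frac{1-t}{\mu_{k,0}(\cI_k)}\Big].
\end{equation}
The solution is $t=1/(1+\rho)$ with $\rho=\prod_k[\mu_{k,0}(\cI_k)/\mu_{k,0}(\theta_0)]^{v_k}$. These are the limits in~\cite[Theorems~1 and~2]{cirillo}. They are obtained here without the hypothesis that $L_{k,\theta_0}$ lies outside the convex hull of the distinguishable likelihoods. On the other hand, \cite{cirillo} needs only one positive self-weight, whereas we require one at every agent.

\subsection{Comparison Against Changing Hypotheses and Marginals}
Kayaalp, Bordignon, and Sayed~\cite{kayaalp} draw a common hypothesis at random in every round and use a slightly different filling rule. They recover the full-sharing rate when every false hypothesis can be drawn. The last part of Theorem~\ref{th:rate} is the counterpart of their result, and also allows arbitrary further questions. Rao and Vyavahare~\cite{rao} prove truth learning with random hypotheses under a minimum rule. With uniform priors, these strategies and that of~\cite{bordignon} keep an agent's beliefs equal on two hypotheses that it cannot distinguish and that have not been transmitted. This is the only property used in the last bound of Theorem~\ref{th:time}. Hence, with a common oblivious topic, they all need on the order of $H$ rounds.

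Paritosh, Atanasov, and Mart\'inez~\cite{paritosh} seek consensus on marginal densities, in a setting where each agent tracks the variables relevant to its own data. The condition $\cQ=\{\delta\}$ resembles Ostrovsky's separability condition for information aggregation by Bayesian traders~\cite{ostrovsky}.

\subsection{Comparison Against Projection Methods}
Without observations, and on a complete graph with equal weights, a combination step is a KL projection of the kind used to compute entropic barycenters~\cite{benamou}. Our identification of the limit follows Csisz\'ar's analysis of iterative proportional fitting~\cite{csiszar}. The first-exit argument for arbitrary orders comes from the theory of random Bregman projections~\cite{bauschke}. Here the steps are not projections, and they are interleaved with random updates that never stop. Lemma~\ref{le:dist} builds on the idea that correct forecasts of several observations force correct beliefs~\cite{molavi}. The program~\eqref{eq:R} is analogous to the fractional distance in linear programming decoding~\cite{feldman}. The matrices used in Theorem~\ref{th:size}, and the matching counting argument, come from coin weighing~\cite{bshouty}.

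\section{Illustrative Examples}
Both examples have two agents, $a_{\ell k}=1/2$, uniform priors, and questions drawn independently and uniformly from the agenda.

\subsection{Two Binary Attributes}
Let $\Theta=\{00,01,10,11\}$ and $\theta_0=00$. The two questions ask for the two bits. Agent 1 observes their exclusive-or in noise and agent 2 observes their product in noise, so that $\cI_1=\{11\}$ and $\cI_2=\{01,10\}$. The model is globally identifiable, and the true answers determine the state. Nevertheless, $\cQ$ is the segment
\begin{equation}
p_1(11)=p_2(01)=p_2(10)=t,\qquad 0\le t\le1/2.
\end{equation}
By~\eqref{eq:star}, the limit solves $(1-t)(1-2t)^2=t^3$, that is, $t\approx0.363$. The agents come to agree on each bit and never learn either of them.

Now give agent 1 a small divergence $D_1(11)=\eta$. At $\eta=0$ the unique minimizer in~\eqref{eq:R} is the vertex $u_1(11)=u_2(01)=u_2(10)=2/3$, which remains optimal for small $\eta$. By Theorem~\ref{th:rate}, the exponent is then exactly $\eta/3$, while $R_{\rm full}$ stays bounded away from zero.

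\subsection{A Speed Limit}
Let $\Theta=\{\theta_0,1,2,3\}$, with yes/no questions $\{1,2\}$, $\{1,3\}$, and $\{1,2,3\}$. Under $\theta$, let $\xi_{k,i}=h_k(\theta)+\nu_i$, where the standard Gaussian noise $\nu_i$ is common to both agents. Take $h_1(2)=h_1(3)=h_2(1)=\sigma>0$ and all other means zero. The answers span $\mathbb R^\Theta$, so $R=R_{\rm full}=\sigma^2/4$.

\begin{proposition}[Bounded Speed with Unbounded Evidence]\label{pr:speed}
In this example, for every $\sigma>0$, almost surely $\liminf_i\frac1i\log\err(\mu_i)\ge-19$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:speed}.\end{IEEEproof}

For large $\sigma$, no single question refutes the hypotheses that the agents still entertain. Only the joint inconsistency of their answers does so, and each round of discussion removes on average a bounded amount of log-belief.

\section{Conclusion}
Memory-aware agents who discuss an agenda of questions solve a convex program without being designed to. The program gives their limiting beliefs and decides whether they learn. A companion linear program bounds the learning exponent, and gives it exactly below a threshold. Questions about sets of hypotheses reduce the dependence on $H$ from linear to logarithmic, at no extra cost per message.

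Some points remain open. The constant $\gamma$ is obtained by compactness and is not explicit. For general agendas with $R>\pi\gamma$ we have bounds on the exponent but no formula. A factor $\log H$ separates the first two bounds of Theorem~\ref{th:time}. Finally, the savings concern communication only, since each agent still stores $H$ beliefs.

\appendices
\section{Preliminary Results}
For a positive profile $q$, let
\begin{equation}
\Phi(q)\triangleq\DD(\delta\|q)=-\sum_kv_k\log q_k(\theta_0)>0,\qquad\Phi_i\triangleq\Phi(\mu_i).
\end{equation}
We will repeatedly use
\begin{equation}\label{eq:phierr}
v_{\min}\,\err(q)\le\Phi(q)\le-\log\big(1-\err(q)\big).
\end{equation}
The combination step with question $\cP$ maps a positive profile $\psi$ to the profile $\mu$ given, for $\theta\in C\in\cP$, by
\begin{equation}\label{eq:comb}
\mu_k(\theta)=\frac{\psi_k(\theta)}{\psi_k(C)}\,\frac{\prod_\ell\psi_\ell(C)^{a_{\ell k}}}{Z_k},\qquad
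Z_k\triangleq\sum_{C'\in\cP}\prod_\ell\psi_\ell(C')^{a_{\ell k}}.
\end{equation}
Define the \emph{dissipation} $d(\psi,\cP)\triangleq-\sum_kv_k\log Z_k$, and let $d_i\triangleq d(\psi_i,\cP_i)$.

\begin{lemma}[Combination Step]\label{le:comb}
Let $\mu$ be given by~\eqref{eq:comb} and let $d=d(\psi,\cP)$. Then $d\ge0$, and every profile $p$ that agrees on $\cP$ satisfies
\begin{equation}\label{eq:drop}
\DD(p\|\mu)=\DD(p\|\psi)-d.
\end{equation}
Moreover, there is $\kappa$, depending only on $A$, such that for all $k,\ell$, all $C\in\cP$, and all $S\subseteq\Theta$,
\begin{equation}\label{eq:hell}
\big|\sqrt{\psi_k(C)}-\sqrt{\psi_\ell(C)}\big|\le\kappa\sqrt d,\qquad
\big|\sqrt{\mu_k(S)}-\sqrt{\psi_k(S)}\big|\le\kappa\sqrt d.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $p(C)$ for the common value of $p_k(C)$. By~\eqref{eq:comb},
\begin{equation}
\DD(p\|\mu)-\DD(p\|\psi)=-d+\sum_{C}p(C)\sum_kv_k\Big[\log\psi_k(C)-\sum_\ell a_{\ell k}\log\psi_\ell(C)\Big].
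\end{equation}
The sum over $k$ vanishes because $Av=v$, which proves~\eqref{eq:drop}.

Let bars denote the distributions induced on $\cP$. Substituting~\eqref{eq:comb} gives
\begin{equation}
d=\sum_{k,\ell}v_ka_{\ell k}\KL(\bar\mu_k\|\bar\psi_\ell)\ge0.
\end{equation}
The Hellinger distance $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|_2$ satisfies $\mathsf h^2\le\KL$. Let $\omega$ be the least positive value of $v_ka_{\ell k}$. Then $\mathsf h(\bar\mu_k,\bar\psi_\ell)\le\sqrt{d/\omega}$ whenever $a_{\ell k}>0$, which includes $\ell=k$. Thus $\mathsf h(\bar\psi_k,\bar\psi_\ell)\le2\sqrt{d/\omega}$ along every edge, and it is at most $2K\sqrt{d/\omega}$ for every pair. Since $\mu_k$ and $\psi_k$ have the same conditional distributions within answers, $\mathsf h(\mu_k,\psi_k)=\mathsf h(\bar\mu_k,\bar\psi_k)$. Finally, $|\sqrt{p(S)}-\sqrt{q(S)}|\le\mathsf h(p,q)$ by the triangle inequality. Take $\kappa=2K/\sqrt\omega$.
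\end{IEEEproof}

Define the forecast $m_{k,i}\triangleq\sum_\theta\mu_{k,i}(\theta)L_{k,\theta}$, its error $\lambda_{k,i}\triangleq\KL(L_{k,\theta_0}\|m_{k,i})$, and
\begin{equation}
M_{k,i}\triangleq\frac{m_{k,i-1}(\xi_{k,i})}{L_k(\xi_{k,i}|\theta_0)},\qquad
\beta_i\triangleq\sum_kv_k\log M_{k,i},\qquad
\zeta_i\triangleq\max_{k,\theta}\Big|\log\frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|\theta_0)}\Big|.
\end{equation}
The $\zeta_i$ are independent, identically distributed, and integrable by Assumption~\ref{as:kl}. Also, $|\beta_i|\le\zeta_i$.

\begin{lemma}[Conservation Law]\label{le:cons}
Every compatible profile $p$ satisfies
\begin{equation}\label{eq:beta}
\DD(p\|\psi_i)=\DD(p\|\mu_{i-1})+\beta_i.
\end{equation}
If $p$ also agrees on $\cP_{n+1},\dots,\cP_i$, then
\begin{equation}\label{eq:cons}
\DD(p\|\mu_i)-\Phi_i=\DD(p\|\mu_n)-\Phi_n.
\end{equation}
Furthermore, $\sum_{i\geq1}\E\big[d_i+\sum_kv_k\lambda_{k,i-1}\big]\le\Phi_0$. Almost surely, $\Phi_i$ has a finite limit, $d_i\to0$, and $\beta_i\to0$.
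\end{lemma}
\begin{IEEEproof}
For $\theta\notin\cD_k$ we have $\psi_{k,i}(\theta)=\mu_{k,i-1}(\theta)/M_{k,i}$, which gives~\eqref{eq:beta}. By \eqref{eq:drop} and~\eqref{eq:beta}, a round $j$ changes $\DD(p\|\cdot)$ by $\beta_j-d_j$ for every compatible $p$ that agrees on $\cP_j$. The profile $\delta$ is always one of these. This proves~\eqref{eq:cons} and
\begin{equation}\label{eq:phirec}
\Phi_i=\Phi_{i-1}+\beta_i-d_i.
\end{equation}
Since $\E[\beta_i|\cF_{i-1}]=-\sum_kv_k\lambda_{k,i-1}\le0$, the sequence $\Phi_i$ is a nonnegative supermartingale, as in~\cite[Lemma~1]{cirillo}, and so it converges. Summing the expectations in~\eqref{eq:phirec} gives the stated bound, whence $d_i\to0$. Then~\eqref{eq:phirec} gives $\beta_i\to0$.
\end{IEEEproof}

\begin{lemma}[Distinguishable Hypotheses Vanish]\label{le:dist}
For every $k$ and $\tau\in\cD_k$, almost surely $\mu_{k,i}(\tau)\to0$.
\end{lemma}
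\begin{IEEEproof}
Choose a set $\mathcal B$ of observations such that $g(\theta)\triangleq L_{k,\theta}(\mathcal B)-L_{k,\theta_0}(\mathcal B)$ is nonzero at $\tau$. Write $q(g)=\sum_\theta q(\theta)g(\theta)$. Pinsker's inequality gives $|\mu_{k,i}(g)|\le\sqrt{\lambda_{k,i}}$, and~\eqref{eq:hell} gives $\|\mu_{k,i}-\psi_{k,i}\|_1\le4\kappa\sqrt{d_i}$. By Lemma~\ref{le:cons},
\begin{equation}\label{eq:psig}
\sum_i\E\big[\psi_{k,i}(g)^2\big]<\infty.
\end{equation}
Let $f_i(\xi)\triangleq\sum_\theta\mu_{k,i-1}(\theta)L_k(\xi|\theta)g(\theta)/m_{k,i-1}(\xi)$. Then $|f_i|\le1$ and $f_i(\xi_{k,i})=\psi_{k,i}(g)$. We have
\begin{align}
\sum_\theta\mu_{k,i-1}(\theta)g(\theta)^2
&=\int f_i\cdot\big(1_{\mathcal B}-L_{k,\theta_0}(\mathcal B)\big)\,dm_{k,i-1}
\le\int|f_i|\,dm_{k,i-1}\nonumber\\
&\le\E\big[\,|\psi_{k,i}(g)|\,\big|\,\cF_{i-1}\big]+\sqrt{\lambda_{k,i-1}},
\end{align}
where the last step replaces $m_{k,i-1}$ by $L_{k,\theta_0}$ and uses Pinsker's inequality again. The right-hand side has summable second moments by~\eqref{eq:psig} and Lemma~\ref{le:cons}. Hence $\sum_i\E[\mu_{k,i}(\tau)^2]<\infty$.
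\end{IEEEproof}

\section{Proof of Theorem~\ref{th:limit}}\label{app:limit}
Fix an outcome for which the conclusions of Lemmas~\ref{le:cons} and~\ref{le:dist} hold and every question recurs. Let $\mu_{i_n}\to q$ be a convergent subsequence. Then $\DD(q\|\mu_{i_n})\to0$, and $q$ is compatible by Lemma~\ref{le:dist}.

Suppose that $q$ fails to agree on some question of $\cA$. Let $j_n$ be the first time after $i_n$ at which such a question is asked. Passing to a subsequence, we may assume that $\cP_{j_n}$ is one fixed question $\cP$. By~\eqref{eq:cons} and~\eqref{eq:beta},
\begin{equation}
\DD(q\|\psi_{j_n})=\DD(q\|\mu_{i_n})+\Phi_{j_n-1}-\Phi_{i_n}+\beta_{j_n}\to0.
\end{equation}
Thus $\psi_{j_n}\to q$. Since $d_{j_n}\to0$, the first bound in~\eqref{eq:hell} shows that $q$ agrees on $\cP$, a contradiction. Therefore $q\in\cQ$.

By~\eqref{eq:cons}, the sequence $\DD(q\|\mu_i)$ differs from $\Phi_i$ by a constant, so it converges. It tends to zero along $(i_n)$, and hence $\mu_i\to q$. For any $p\in\cQ$, applying~\eqref{eq:cons} to both $p$ and $q$ gives
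\begin{equation}
\DD(p\|\mu_0)-\DD(q\|\mu_0)=\DD(p\|\mu_i)-\DD(q\|\mu_i)\to\DD(p\|q).
\end{equation}
The limit is nonnegative, so $q=\mu^\star$. It is also finite, so the support of each $p_k$ is contained in that of $\mu_k^\star$. This proves the first part, and truth learning when $\cQ=\{\delta\}$.

Finally, let $p\in\cQ\setminus\{\delta\}$ and consider any schedule. If $\mu_i\to\delta$, then $\DD(p\|\mu_i)\to\infty$ and $\Phi_i\to0$, which contradicts~\eqref{eq:cons}.

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}
For a positive profile $q$, let $w(q)$ be the array with entries $w_k(\theta)=\log[q_k(\theta)/q_k(\theta_0)]$, $\theta\ne\theta_0$. Define
\begin{equation}
\Lambda(q)\triangleq\max_{u\in\cU}\langle u,w(q)\rangle,\qquad\Delta(q)\triangleq\log\Phi(q)-\Lambda(q).
\end{equation}

\emph{I. Any schedule.}
Let $C_0$ be the answer containing $\theta_0$. By~\eqref{eq:comb}, the combination step adds to $w_k(\theta)$, for $\theta\in C$, the quantity
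\begin{equation}\label{eq:wstep}
\sum_\ell a_{\ell k}y_\ell(C)-y_k(C),\qquad y_k(C)\triangleq\log\frac{\psi_k(C)}{\psi_k(C_0)}.
\end{equation}
This is zero for $C=C_0$, and its $v$-weighted sum over $k$ is zero for every $C$. Hence the step preserves $\langle u,w\rangle$ for all $u\in\cU$. It follows that
\begin{equation}\label{eq:walk}
\langle u,w(\mu_i)\rangle=\langle u,w(\psi_i)\rangle=\langle u,w(\mu_0)+S_i\rangle,\qquad
S_{k,i}(\theta)\triangleq\sum_{j=1}^i\log\frac{L_k(\xi_{k,j}|\theta)}{L_k(\xi_{k,j}|\theta_0)}.
\end{equation}
Put $\Lambda_i\triangleq\Lambda(\mu_i)=\Lambda(\psi_i)$. The strong law gives $S_i/i\to-D$, so $\Lambda_i/i\to-R$. Some entry of $w(\mu_i)$ is at least $\Lambda_i$. Thus $\err(\mu_i)\ge e^{\Lambda_i}/(1+e^{\Lambda_i})$, which proves~\eqref{eq:conv}.

\emph{II. Random schedules.}
The key step is that, if the error is much larger than $e^{\Lambda}$, then some question removes a fixed fraction of it.

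\begin{lemma}[A Large Gap Forces Dissipation]\label{le:gap}
There is $B\ge1$, depending only on $A$ and $\cA$, such that every positive profile $\psi$ with $\Phi(\psi)\le1/B$ and $\Delta(\psi)\ge B$ satisfies $\max_{\cP\in\cA}d(\psi,\cP)\ge\Phi(\psi)/B$.
\end{lemma}
\begin{IEEEproof}
The statement does not involve the likelihoods. It suffices to prove it for each of the finitely many choices of $\theta_0$. If it fails, there are profiles $\psi^n$ with $\phi_n\triangleq\Phi(\psi^n)\to0$, $\Delta(\psi^n)\to\infty$, and $d(\psi^n,\cP)/\phi_n\to0$ for all $\cP\in\cA$. Set $u^n_k(\theta)=\psi_k^n(\theta)/\phi_n$ for $\theta\ne\theta_0$. Since $\psi^n_k(\theta_0)\to1$ for all $k$, we have $\langle u^n,1\rangle\to1$. Along a subsequence, $u^n\to u$. Dividing the first bound in~\eqref{eq:hell} by $\sqrt{\phi_n}$ shows that $u_k(C)=u_\ell(C)$ for every false answer. Thus $u\in\cU$. As $\psi_k^n(\theta_0)\le1$,
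\begin{equation}
\Lambda(\psi^n)\ge\langle u,w(\psi^n)\rangle\ge\log\phi_n+\langle u,\log u^n\rangle.
\end{equation}
The last term has a finite limit, since only entries with $u_k(\theta)>0$ contribute. Hence $\Delta(\psi^n)$ is bounded above along the subsequence, a contradiction.
\end{IEEEproof}

Set $\gamma=1/B$. The case $R=0$ of~\eqref{eq:ach} is trivial, so let $R>0$. A $\pi$-random schedule asks every question infinitely often, by the conditional Borel-Cantelli lemma. Theorem~\ref{th:limit}, \eqref{eq:RQ}, and Lemma~\ref{le:cons} then give $\Phi_i\to0$ and $\Phi(\psi_i)\to0$.

We need two estimates that are uniform in $s\le i$. First, let $r_j\triangleq\Phi(\psi_j)/\Phi_{j-1}$. Since $\E[r_j|\cF_{j-1}]\le1$, each product $r_{s+1}\cdots r_i$ has mean at most one. Markov's inequality, a union bound over $s$, and the Borel-Cantelli lemma give, almost surely for all large $i$,
\begin{equation}\label{eq:u1}
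\max_{s\le i}\sum_{j=s+1}^i\log r_j\le3\log i.
\end{equation}
Second, let $\cP_j^\circ$ maximize $d(\psi_j,\cdot)$, with ties broken in a fixed order, and let $\chi_j$ be the indicator of $\{\cP_j=\cP_j^\circ\}$. The question $\cP_j^\circ$ is $\cG_j$-measurable, so $\E[\chi_j|\cG_j]\ge\pi$. The strong law for bounded martingale differences gives
\begin{equation}\label{eq:u2}
\sum_{j=s+1}^i\chi_j\ge\pi(i-s)-o(i)\quad\text{uniformly in }s\le i.
\end{equation}

Fix an outcome with these properties, and $i_0$ such that $\Phi(\psi_j)\le1/B$ for all $j\ge i_0$. For $i\ge i_0$, let $s$ be the last time in $[i_0,i]$ with $\Delta(\psi_s)<B$, or $s=i_0$ if there is none. In both cases
\begin{equation}
\log\Phi_s\le\log\Phi(\psi_s)\le\Lambda_s+\max\{B,\Delta(\psi_{i_0})\}=-Rs+o(i).
\end{equation}
For $s<j\le i$, Lemma~\ref{le:gap} applies to $\psi_j$ and yields $\log\Phi_j\le\log\Phi_{j-1}+\log r_j-\gamma\chi_j$. Summing, and using \eqref{eq:u1} and~\eqref{eq:u2},
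\begin{equation}
\log\Phi_i\le-Rs-\pi\gamma(i-s)+o(i)\le-i\min\{R,\pi\gamma\}+o(i).
\end{equation}
Together with~\eqref{eq:phierr}, this proves~\eqref{eq:ach}.

\emph{III. Rich agendas.}
Here $R=R_{\rm full}$ and $\Lambda(q)=\max_{\theta\neq\theta_0}\sum_kv_kw_k(\theta)$. We may again assume $R>0$. By Part~I and~\eqref{eq:phierr}, it suffices to show that $X_i\triangleq\Delta(\mu_i)^+$ is $o(i)$.

We have $\Phi(q)=\sum_kv_k\log(1+\sum_{\theta\neq\theta_0} e^{w_k(\theta)})$. Since $\log(1+tx)\le t\log(1+x)$ for $t\ge1$, it follows that $\Phi_i\le\Phi(\psi_i)\le e^{\zeta_i}\Phi_{i-1}$. Also $|\Lambda_i-\Lambda_{i-1}|\le\zeta_i$. Hence
\begin{equation}\label{eq:slow}
X_i\le X_{i-1}+2\zeta_i,
\end{equation}
and in particular $X_i=O(i)$. From some time on, all beliefs $\psi_{k,i}(\theta_0)$ and $\mu_{k,i}(\theta_0)$ exceed $1/2$, and we consider only such times. For these profiles, $\frac12v_{\min}e^{\max w}\le\Phi\le He^{\max w}$. Thus $\Delta^+$ is within a constant of
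\begin{equation}
G\triangleq\max_{k,\theta}w_k(\theta)-\Lambda\ge0.
\end{equation}

Divide time into blocks of length $T=K(H-1)$. Call a block a \emph{sweep} if it asks each question $\{\theta\}$, $\theta\ne\theta_0$, exactly $K$ times. By~\eqref{eq:wstep}, the question $\{\theta\}$ changes only the vector $(w_k(\theta))_k$. It multiplies this vector by $A^\top$, up to an error of at most $\log2$ per entry, because $y_k(\{\theta\})-w_k(\theta)\in[-\log2,0]$. Averaging does not increase the maximum norm. Therefore a sweep multiplies each of these vectors by $(A^K)^\top$, up to an error of at most $\sum_j(1+\zeta_j)$ per entry, where $j$ ranges over the sweep.

By Assumption~\ref{as:net}, there is $\eta\in(0,1)$ with $[A^K]_{\ell k}\ge\eta v_\ell$ for all $\ell,k$. Hence
\begin{equation}
\sum_\ell[A^K]_{\ell k}w_\ell(\theta)\le\eta\Lambda+(1-\eta)\max w=\Lambda+(1-\eta)G.
\end{equation}
For a constant $c\geq2$ depending on $A$ and $H$, a sweep thus gives
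\begin{equation}\label{eq:sweep}
X_{\rm end}\le(1-\eta)X_{\rm start}+c\sum_j(1+\zeta_j).
\end{equation}
Given the past, each block is a sweep with probability at least $\pi^T$. By the Borel-Cantelli lemma, the gaps between sweeps up to time $i$ are $O(\log i)$. Fix $\alpha\in(0,1)$ and let $s=\lfloor(1-\alpha)i\rfloor$. The number $n_i$ of sweeps inside $(s,i]$ tends to infinity. By \eqref{eq:slow} and~\eqref{eq:sweep},
\begin{equation}
X_i\le(1-\eta)^{n_i}X_s+c\sum_{j=s+1}^i(1+\zeta_j).
\end{equation}
Therefore $\limsup_iX_i/i\le c\,\alpha(1+\E\zeta_1)$. Letting $\alpha\to0$ completes the proof.

\section{Proof of Theorem~\ref{th:size}}\label{app:size}
Any sets $\cI_k\subseteq\Theta\setminus\{\theta_0\}$ are realized by independent binary observations with
\begin{equation}\label{eq:binary}
L_k(1|\theta)=\tfrac14\ \text{ for }\theta\in\{\theta_0\}\cup\cI_k,\qquad L_k(1|\theta)=\tfrac34\ \text{ otherwise.}
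\end{equation}

\emph{I. Characterization.}
Suppose that a globally identifiable model with $\max_k|\cI_k|\le J$ has a profile $p\in\cQ\setminus\{\delta\}$. If all $p_k$ were equal, they would be supported on $\{\theta_0\}\cup\bigcap_k\cI_k=\{\theta_0\}$. So $z=p_k-p_\ell\ne0$ for some $k,\ell$, which we order so that $z(\theta_0)\ge0$. The vector $z$ is invisible, its positive entries lie in $\{\theta_0\}\cup\cI_k$, and its negative entries lie in $\cI_\ell$.

Conversely, let $z\neq0$ be invisible, with at most $J+1$ positive and $J$ negative entries. Its entries sum to zero, so we can scale it to make $z^+$ and $z^-$ probability vectors. Choose $\theta_0$ in the support of $z^+$, and let $\cI_1$ be the rest of this support. For $k\ge2$, let $\cI_k$ be the support of $z^-$. This model is globally identifiable, and $(z^+,z^-,\dots,z^-)\in\cQ\setminus\{\delta\}$.

\emph{II. Upper bound.}
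We use the following result~\cite{bshouty}, taken with a prime modulus between $n$ and $2n$. For $2\le n\le H$, there is a $0/1$ matrix with $H$ columns and $O(n+n\log(H/n)/\log n)=O(n\log H/\log n)$ rows in which every $n$ columns are linearly independent over $\mathbb R$. Take $n=\min\{2J+1,H\}$, so that $J+1\le n\le3J$, and use the supports of the rows as questions. Every nonzero invisible vector then has more than $n$ nonzero entries. By Part~I, the agenda is $J$-sufficient.

\emph{III. Lower bounds.}
Let $C_1,\dots,C_m$ form a $J$-sufficient agenda. Two distinct $J$-subsets of $\Theta$ cannot have the same intersection sizes with all $C_t$, since the difference of their indicators would be invisible. Thus $(J+1)^m\ge\binom HJ\ge(H/J)^J$. Also $m\ge J$. Otherwise, the $m+1\le J$ equations defining invisibility would have a nonzero solution supported on $J+1$ hypotheses. This solution has entries of both signs, hence at most $J$ of each. Adding the two bounds,
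\begin{equation}
2m\ge J+\frac{J\log(H/J)}{\log(J+1)}\ge\frac{J\log H}{\log(J+1)}.
\end{equation}
Finally, if an agenda of single hypotheses omits two hypotheses, the difference of their indicators is invisible.

\section{Proof of Theorem~\ref{th:time}}\label{app:time}
\emph{I. Random yes/no questions.}
In this part, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $A$. Put $\varepsilon'=v_{\min}\varepsilon$ and
\begin{equation}
f(t)\triangleq t+\log(1+t/\varepsilon'),\qquad V(q)\triangleq f(\Phi(q)),\qquad
s_i\triangleq\frac1{f'(\Phi(\psi_i))}=\frac{\varepsilon'+\Phi(\psi_i)}{1+\varepsilon'+\Phi(\psi_i)}.
\end{equation}
We bound from below the expected decrement
\begin{equation}
\Gamma_i\triangleq V(\psi_i)-\E[V(\psi_{i+1})\,|\,\cG_i].
\end{equation}
For the combination step, concavity of $f$ and $\Phi_i=\Phi(\psi_i)-d_i$ give
\begin{equation}\label{eq:V1}
V(\psi_i)-V(\mu_i)\ge d_i/s_i.
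\end{equation}

For the next Bayesian step, write $\E_i=\E[\,\cdot\,|\cF_i]$ and fix $k$. By~\eqref{eq:margin},
\begin{equation}
t_k\triangleq{\rm TV}(L_{k,\theta_0},m_{k,i})\ge b\,\mu_{k,i}(\cD_k).
\end{equation}
We have $V(\psi_{i+1})-V(\mu_i)=\beta_{i+1}+\log r$, where $r\triangleq1+\beta_{i+1}/(\varepsilon'+\Phi_i)>0$ and $\E_ir\le1$. Pinsker's inequality gives $-\E_i\beta_{i+1}\ge2v_kt_k^2$. From $\log r\le(r-1)-(\sqrt r-1)^2$, the Cauchy-Schwarz inequality, and $\E_i(\sqrt r+1)^2\le4$, we get
\begin{equation}
-\E_i\log r\ge\E_i(\sqrt r-1)^2\ge\tfrac14\big(\E_i|r-1|\big)^2.
\end{equation}
Given $\cF_i$, the variables $\log M_{\ell,i+1}$ are independent and have nonpositive means. Averaging out the agents $\ell\ne k$ by Jensen's inequality,
\begin{equation}
\E_i|\beta_{i+1}|\ge\E_i\beta_{i+1}^-\ge v_k\E_i(\log M_{k,i+1})^-\ge v_k\E_i(1-M_{k,i+1})^+=v_kt_k.
\end{equation}
Combining these bounds, and using $f'(\Phi_i)\ge1/s_i$,
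\begin{equation}\label{eq:V2}
V(\mu_i)-\E_iV(\psi_{i+1})\gtrsim t_k^2\Big(1+\frac1{(\varepsilon'+\Phi_i)^2}\Big)\gtrsim\frac{b^2\mu_{k,i}(\cD_k)^2}{s_i^2}.
\end{equation}
Since $s_i$ is $\cG_i$-measurable, \eqref{eq:V1} and~\eqref{eq:V2} give $\Gamma_i\ge0$ and
\begin{equation}\label{eq:V3}
\E[d_i|\cG_i]\le s_i\Gamma_i,\qquad\E[\mu_{k,i}(\cD_k)|\cG_i]\lesssim s_i\sqrt{\Gamma_i}/b.
\end{equation}

We next convert~\eqref{eq:V3} into a bound on the error. By~\eqref{eq:phierr} and $s_i\ge\frac12\min\{1,\Phi(\psi_i)\}$, both $\err(\psi_i)$ and $\err(\mu_i)$ are $\lesssim s_i$. So every set that omits $\theta_0$ has belief $\lesssim s_i$ in both profiles. The second bound in~\eqref{eq:hell} then gives $|\psi_{k,i}(\cD_k)-\mu_{k,i}(\cD_k)|\lesssim\sqrt{s_id_i}$. Conditioning on $\cG_i$ and using $b\le1$,
\begin{equation}\label{eq:far}
\psi_{k,i}(\cD_k)\lesssim s_i\sqrt{\Gamma_i}/b.
\end{equation}
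Let $z=\psi_{k,i}-\psi_{\ell,i}$. Its entries sum to zero, so $|z(C_i)|=|z(\Theta\setminus C_i)|$. The first bound in~\eqref{eq:hell}, applied to whichever of these sets omits $\theta_0$, gives $z(C_i)^2\lesssim s_id_i$. By pairwise independence,
\begin{equation}\label{eq:l2}
\|\psi_{k,i}-\psi_{\ell,i}\|_2^2=4\,\E[z(C_i)^2|\cG_i]\lesssim s_i^2\,\Gamma_i.
\end{equation}
Global identifiability gives $\cI_k\subseteq\bigcup_\ell\cD_\ell$, and the Cauchy-Schwarz inequality gives
\begin{equation}
\psi_{k,i}(\cI_k\cap\cD_\ell)\le\psi_{\ell,i}(\cD_\ell)+\sqrt J\,\|\psi_{k,i}-\psi_{\ell,i}\|_2.
\end{equation}
Summing over $\ell$, adding $\psi_{k,i}(\cD_k)$, and using \eqref{eq:far} and~\eqref{eq:l2}, we obtain
\begin{equation}\label{eq:errbound}
\err(\psi_i)\lesssim s_i\big(\sqrt J+b^{-1}\big)\sqrt{\Gamma_i}.
\end{equation}

Suppose now that $\err(\mu_i)\ge\varepsilon$. Then $\Phi(\psi_i)\ge\Phi_i\ge\varepsilon'$, and~\eqref{eq:phierr} gives $s_i\le\min\{1,2\Phi(\psi_i)\}\le4\,\err(\psi_i)$. By~\eqref{eq:errbound}, $\Gamma_i\gtrsim1/(J+b^{-2})$. The expectations of the $\Gamma_i$ telescope, $V\geq0$, and $\E V(\psi_1)\le V(\mu_0)$ by Jensen's inequality. Therefore
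\begin{equation}
\frac{\E N_\varepsilon}{J+b^{-2}}\lesssim\sum_{i\geq1}\E\Gamma_i\le V(\mu_0)=f(\log H)\lesssim\log\frac H\varepsilon.
\end{equation}

\emph{II. Any yes/no questions.}
Let $n=\lfloor J/2\rfloor$, which we may assume positive. Fix distinct hypotheses $\theta_0,\theta_1,\dots,\theta_J$, and draw independent uniform signs $\sigma_1,\dots,\sigma_J$. Let $\cI_1=\{\theta_j:\sigma_j=1\}$ and $\cI_k=\{\theta_j:\sigma_j=-1\}$ for $k\ge2$. With the likelihoods~\eqref{eq:binary}, this model is in $\mathcal M(J,1/2)$.

Condition on the first $n$ questions, and let $C_1,\dots,C_n$ be their false answers, possibly empty. Let $z_j\in\{0,1\}^n$ record which of these contain $\theta_j$. By Gordan's alternative, either $\sum_ju_j\sigma_jz_j=0$ for some nonzero $u\ge0$, or some $g\in\mathbb R^n$ has $\sigma_j\,g^\top z_j>0$ for all $j$. The number of sign patterns of the second kind is at most $2\sum_{t=0}^{n-1}\binom{J-1}t\le2^{J-1}$~\cite{cover}. So the first case has probability at least $1/2$.

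In that case, scale $u$ so that the larger of its total masses on $\cI_1$ and on $\cI_2$ is $1/2$. Let $p_k(\theta_j)=u_j$ for $\theta_j\in\cI_k$, and put the remaining mass of $p_k$ on $\theta_0$. The profile $p$ is compatible and agrees on the first $n$ questions. Some $p_k$ has $p_k(\theta_0)=1/2$, so its entropy is at least $\log2$. As the priors are uniform, \eqref{eq:cons} gives, for $i\le n$,
\begin{equation}
\Phi_i\ge\Phi_0-\DD(p\|\mu_0)=-\sum_kv_k\sum_\theta p_k(\theta)\log p_k(\theta)\ge v_{\min}\log2.
\end{equation}
By~\eqref{eq:phierr}, $\err(\mu_i)\ge1-2^{-v_{\min}}\ge v_{\min}/2$. Averaging over the signs yields a model with $\E N_\varepsilon\ge n/2$.

\emph{III. Single hypotheses.}
Draw an ordered pair $(\theta_0,\theta_1)$ of distinct hypotheses uniformly at random. Use~\eqref{eq:binary} with $\cI_1=\{\theta_1\}$ and $\cI_k=\emptyset$ for $k\ge2$. With probability at least $1/2$, neither hypothesis is transmitted in the first $n=\lfloor H/4\rfloor$ rounds. In that case $\mu_{1,i}(\theta_0)=\mu_{1,i}(\theta_1)$, and so $\err(\mu_i)\ge1/2$, for all $i\le n$. Averaging over the pair completes the proof.

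\section{Proof of Proposition~\ref{pr:speed}}\label{app:speed}
We use the log-ratios $w$ of Appendix~\ref{app:rate}, and put $x_k(C)=\sum_{\theta\in C}e^{w_k(\theta)}$. Since $R>0$, from some time on all beliefs in $\theta_0$ exceed $1/2$, and we consider only such times. The three quantities
\begin{equation}
z_1\triangleq w_1(1),\qquad z_2\triangleq w_2(2),\qquad z_3\triangleq w_2(3)
\end{equation}
are unchanged by Bayesian steps. By~\eqref{eq:walk}, at time $i$ we have $w_1(\theta)+w_2(\theta)=W_i$ for $\theta=1,2,3$, where $W_i\triangleq\sum_{n\le i}(\sigma\nu_n-\sigma^2/2)$. Hence, for $j=2,3$,
\begin{equation}\label{eq:ratio}
\frac{x_2(\{1,j\})}{x_1(\{1,j\})}=\frac{e^{W_i-z_1}+e^{z_j}}{e^{z_1}+e^{W_i-z_j}}=e^{z_j-z_1},
\end{equation}
whatever the data. Moreover, $x_k(\{1,2\})+x_k(\{1,3\})$ lies between $x_k(\{1,2,3\})$ and twice that value. Thus $x_2(\{1,2,3\})/x_1(\{1,2,3\})$ is within a factor $2$ of $e^{\bar z-z_1}$, for some $\bar z$ between $z_2$ and $z_3$.

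By~\eqref{eq:wstep}, a question $C$ adds $t=(y_2(C)-y_1(C))/2$ to $z_1$, and subtracts $t$ from each $z_j$ with $j\in C\setminus\{1\}$. The difference $\log x_k(C)-y_k(C)$ lies in $[0,\log2]$, and it is zero for $C=\{1,2,3\}$. So, up to an error of at most $1/2$, we have $t=(z_j-z_1)/2$ for $C=\{1,j\}$, and $t=(\bar z-z_1)/2$ for $C=\{1,2,3\}$.

Let $\varrho_i$ be the range of $(z_1,z_2,z_3)$ after round $i$. Without the error, the question $\{1,j\}$ replaces $z_1$ and $z_j$ by their mean. The third question preserves $z_2-z_3$ and places $z_1$ between $z_2$ and $z_3$. None of these maps increases the range, and $\{1,2\}$ followed by $\{1,3\}$ reduces it by a factor of at least two. With the errors, we obtain
\begin{equation}
\varrho_i\le\varrho_{i-1}+1,\qquad\varrho_{2n}\le\alpha_n\varrho_{2n-2}+2,
\end{equation}
where the $\alpha_n$ are independent, equal to $1/2$ with probability $1/9$, and equal to $1$ otherwise. The recursion $Y_n=\alpha_nY_{n-1}+2$ has a stationary ergodic solution with mean $2/(1-17/18)=36$. Since products of the $\alpha_n$ tend to zero, $\varrho_{2n}\le Y_n+o(1)$. By the ergodic theorem, $\limsup_i\frac1i\sum_{j\le i}\varrho_j\le37$.

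Round $i$ changes $z_1$ by at most $(\varrho_{i-1}+1)/2$. Hence $z_1\ge-19i-o(i)$ at time $i$. The claim follows from $\err(\mu_i)\ge\mu_{1,i}(1)\ge e^{z_1}/2$.

\end{document}
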